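# Averaged LMC FI bounds for a fixed target

Claude

*Autonomous unpublished manuscript*

## 1 Setting and main results

We consider targets $\pi\propto\exp(-V)$ on $\mathbb R^d$ for which

$$V\in C^2,\qquad \int \mathrm e^{-V}<\infty,\qquad \|\nabla^2V(x)\|_{\rm op}\le\beta\quad\text{for all }x. \tag{1.1}$$

Langevin Monte Carlo (LMC) with step size $h$, started from $\hat X_0\sim\mu_0$ and interpolated between grid points, is the process

$$\hat X_{nh+s}=\hat X_{nh}-s\nabla V(\hat X_{nh})+\sqrt2\,(B_{nh+s}-B_{nh}),\qquad 0\le s\le h. \tag{1.2}$$

With $\hat\mu_t$ the law of $\hat X_t$, the output of averaged LMC after $N$ steps is

$$\bar\mu_{N,h}:=\frac1{Nh}\int_0^{Nh}\hat\mu_t\,\mathrm dt. \tag{1.3}$$

By [FI26], a guarantee $\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\le\varepsilon^2$ that is uniform over (1.1) and over $\mathsf{KL}(\mu_0\,\|\,\pi)\le K_0$ costs $N\asymp\beta^2dK_0/\varepsilon^4$ steps for small $\varepsilon$. The hard potential there oscillates on the scale $\sqrt h$, so it must be rebuilt whenever the accuracy changes. We ask whether a single instance can remain hard as $\varepsilon\to0$.

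For a fixed pair $(V,\mu_0)$, let

$$N(\varepsilon):=\min\{N\ge1:\ \mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\le\varepsilon^2\text{ for some }h>0\}. \tag{1.4}$$

Here the step size may be tuned to the instance. No instance sustains the rate $\varepsilon^{-4}$, and an integral test decides exactly how close one can come.

**Theorem 1.1 (Integral test for a fixed instance).**

(i) There is a universal constant $C$ such that, for every $V$ satisfying (1.1) and every $\mu_0$ with $\mathsf{KL}(\mu_0\,\|\,\pi)\le K_0$,

$$\int_0^{\sqrt\beta}\varepsilon^4N(\varepsilon)\,\frac{\mathrm d\varepsilon}{\varepsilon}\le C\beta^2d\,(1+K_0)^2. \tag{1.5}$$

(ii) Let $d\ge3$ and $\beta,K_0>0$. Let $n\colon(0,\sqrt\beta]\to[0,\infty)$ be non-increasing with $\int_0^{\sqrt\beta}\varepsilon^3n(\varepsilon)\,\mathrm d\varepsilon<\infty$. Then there are $V\in C^2$ with $\frac\beta4I_d\preceq\nabla^2V\preceq\beta I_d$ and $\mu_0$ with $\mathsf{KL}(\mu_0\,\|\,\pi)\le K_0$ such that $N(\varepsilon)\ge n(\varepsilon)$ for all sufficiently small $\varepsilon$.

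Both parts come from identifying the law that averaged LMC approximates. With $Z\sim\mathcal N(0,I_d)$, set

$$V_h(x):=\frac1h\int_0^h\mathbb E\,V(x+\sqrt{2s}\,Z)\,\mathrm ds,\qquad \pi_h\propto\exp(-V_h). \tag{1.6}$$

**Theorem 1.2 (The effective potential).** There are universal constants $c_0,C>0$ such that, under (1.1), if $\mathsf{KL}(\mu_0\,\|\,\pi)\le K_0$, $N\ge1$, and $0<h\le c_0/(\beta\sqrt d)$, then

$$\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi_h)\le C\Big\{\frac{K_0+\beta dh}{Nh}+\beta^3dh^2\,(1+\beta dh)\Big\}. \tag{1.7}$$

Relative to $\pi_h$, the bias is thus of second order in $h$, without any regularity of the Hessian. The first-order bias $\beta^2dh$ found in [FI26] comes from the difference $\nabla V-\nabla V_h$. For a fixed $V$, this difference cannot have its maximal size on many scales.

The method also gives the worst case when the Hessian is Hölder continuous:

$$\|\nabla^2V(x)-\nabla^2V(y)\|_{\rm op}\le M\|x-y\|^\alpha,\qquad 0<\alpha\le1. \tag{1.8}$$

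**Theorem 1.3 (Hölder Hessians).** There is a universal $c_0>0$ such that the following holds, with universal implicit constants. Let $K_0,M>0$, $0<h\le c_0/\beta$, and $Nh\ge1/\beta$. Put $\mathcal B:=\min\{\beta^2dh,\,M^2(dh)^{1+\alpha}\}$. Then

$$\frac{K_0}{Nh}+\beta^3dh^2+\frac{\mathcal B}{\log(2d)}\ \lesssim\sup_{\substack{V\text{ satisfies (1.1), (1.8)}\\ \mathsf{KL}(\mu_0\|\pi)\le K_0}}\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\ \lesssim\ \frac{K_0}{Nh}+\beta^3dh^2+\mathcal B. \tag{1.9}$$

The closest earlier bound is [BCE+22, Theorem 6]. It treats $\alpha=1$ under additional growth and moment conditions, and has the form $K_0/(Nh)+d^2h^2+d^3Nh^5$ when the other parameters are constant. Theorem 1.3 removes these conditions and the term growing with $N$. It also shows that the factor $d^2$ is necessary up to a logarithm. The product instance of [FI26], rescaled to satisfy (1.8), gives only $M^2dh^{1+\alpha}$ in place of $M^2(dh)^{1+\alpha}$.

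**Corollary 1.1.** Under (1.1) and $\mathsf{KL}(\mu_0\,\|\,\pi)<\infty$, as $\varepsilon\to0$,

$$N(\varepsilon)=o(\varepsilon^{-4})\qquad\text{and}\qquad\liminf\ \varepsilon^4\log(1/\varepsilon)\,N(\varepsilon)=0.$$

For every $p>1$, some strongly log-concave instance of this kind in dimension three has $N(\varepsilon)\ge\varepsilon^{-4}/\log^p(1/\varepsilon)$ for all small $\varepsilon$.

**Corollary 1.2.** In the setting of Theorem 1.2, suppose that $\pi$ satisfies a Poincaré inequality with constant $C_{\sf PI}$. Then

$$\limsup_{N\to\infty}\Big|\sqrt{\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)}-\|\nabla V-\nabla V_h\|_{L^2(\pi)}\Big|\lesssim\sqrt{C_{\sf PI}}\,\beta^2dh. \tag{1.10}$$

**Corollary 1.3.** Let $\alpha=1$, $\varepsilon\le\beta^2/M$, and $\varepsilon^2\le c\beta\min\{K_0,d\}$ for a small universal $c$. The least $N$ for which one step size gives $\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\le\varepsilon^2$ over the whole class in (1.9) is

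$$\frac{K_0\,(\beta^{3/2}\sqrt d+Md)}{\varepsilon^3},$$

up to universal constants and a factor $\log(2d)$.

We do not know whether this logarithm can be removed, or whether the power of $K_0$ in (1.5) is optimal. All of these statements concern averaged LMC. The proximal sampler needs only $\tilde O(\varepsilon^{-2})$ queries from an initialization of finite Rényi divergence [CW26].

Expansions of the Euler bias for smooth potentials go back to [TT90]. For strongly log-concave targets, [PW26] obtained a first-order Wasserstein bias without Hessian regularity, using spectral calculus on $\nabla V$ as we do in Lemma 4.1. An integral test of the same kind as Theorem 1.1 is known for convex gradient flows in Hilbert space [SW23].

## 2 The conditional drift

We rescale so that $\beta=1$, write $T:=Nh$, and assume $h\le c_0$ for a small universal $c_0\le1/4$. Implicit constants are universal, except in Section 5. We write $P_t$ for the Langevin semigroup of $V$, and

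$$\mathsf I(\mu):=\mathbb E_\mu\|\nabla\log\mu\|^2,\qquad \mathsf H^2(\mu,\nu):=\int(\sqrt\mu-\sqrt\nu)^2\le\mathsf{KL}(\mu\,\|\,\nu).$$

We use two standard expressions for the Fisher information:

$$\mathsf{FI}(\mu\,\|\,\pi)=\mathsf I(\mu)+\mathbb E_\mu\|\nabla V\|^2-2\,\mathbb E_\mu\Delta V, \tag{2.1}$$

$$\mathsf{FI}(\mu\,\|\,\pi)=\sup_{\Phi\in C_c^\infty}\mathbb E_\mu\big[2\langle\nabla V,\Phi\rangle-2\operatorname{div}\Phi-\|\Phi\|^2\big]. \tag{2.2}$$

Lipschitz fields are admissible in (2.2) when $\mu$ has a density and a finite second moment. Optimizing over multiples of $\Phi$ gives the Stein bound of [FI26, Lemma 2.1].

If $\partial_t\rho=\Delta\rho+\operatorname{div}(\rho b)$ and $\partial_t\rho'=\Delta\rho'+\operatorname{div}(\rho'b')$, then integration by parts and Young's inequality give

$$\partial_t\mathsf{KL}(\rho\,\|\,\rho')\le-\tfrac12\mathsf{FI}(\rho\,\|\,\rho')+\tfrac12\mathbb E_\rho\|b-b'\|^2. \tag{2.3}$$

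In Sections 2 and 3 we may assume that $V$ is smooth, grows quadratically, and has bounded derivatives of each order at least two. We may also assume that $\mathrm d\mu_0/\mathrm d\pi$ is smooth, positive, and constant outside a compact set. Indeed, (1.1) implies that $V$ is bounded below. Replace it by $(1-\eta)\,\mathrm e^{\eta\Delta}V+\eta q$, where $q(x):=V(0)+\langle\nabla V(0),x\rangle+\|x\|^2/2\ge V(x)$, and approximate the initial density with convergent entropy. The resulting bounds on Fisher information and total variation pass to the limit by (2.2) and weak lower semicontinuity.

As in [VW19, BCE+22], for $t=nh+s$ with $0\le s<h$,

$$\partial_t\hat\mu_t=\Delta\hat\mu_t+\operatorname{div}(\hat\mu_tb_t),\qquad b_t(y):=\mathbb E[\nabla V(\hat X_{nh})\mid\hat X_t=y].$$

The vector $D:=\nabla V(\hat X_t)-\nabla V(\hat X_{nh})$ satisfies $\|D\|\le h\|\nabla V(\hat X_t)\|+h\|D\|+\sqrt2\,\|B_t-B_{nh}\|$. Hence (2.1) and (2.3) give the known bounds

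$$\mathbb E_{\hat\mu_t}\|b_t-\nabla V\|^2\lesssim dh+h^2\,\mathsf{FI}(\hat\mu_t\,\|\,\pi), \tag{2.4}$$

$$\partial_t\mathsf{KL}(\hat\mu_t\,\|\,\pi)\le-\tfrac14\mathsf{FI}(\hat\mu_t\,\|\,\pi)+Cdh. \tag{2.5}$$

In particular,

$$\int_0^h\mathbb E_{\hat\mu_t}\|b_t-\nabla V\|^2\,\mathrm dt\lesssim h^2(K_0+d). \tag{2.6}$$

We compare $b_t$ with the $h$-periodic field $g_{nh+s}:=\mathrm e^{s\Delta}\nabla V$, whose mean over a period is $\nabla V_h$. Put $\phi_h:=\nabla V-\nabla V_h$. By (1.1), pointwise and for all $t,t'$,

$$\|g_t-g_{t'}\|^2\le2dh,\qquad\|\phi_h\|^2\le dh,\qquad|V-V_h|\le dh/2. \tag{2.7}$$

The gain from conditioning on the current position was exploited in [MFWB22] under a Lipschitz Hessian. The next lemma avoids that assumption by keeping the smoothing in the main term.

**Lemma 2.1 (Conditional drift).** Let $X\sim\mu$ and $Y=X-s\nabla V(X)+\sqrt{2s}\,Z$, where $0<s\le1$ and $Z$ is an independent standard Gaussian. Then

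$$\mathbb E\big\|\mathbb E[\nabla V(X)\mid Y]-\mathrm e^{s\Delta}\nabla V(Y)\big\|^2\le4s^2\,\{\mathsf{FI}(\mu\,\|\,\pi)+2d\}.$$

*Proof.* Let $p_y$ be the law of $X$ given $Y=y$, and let $\gamma_y:=\mathcal N(y,2sI_d)$. Since $\nabla V$ is $1$-Lipschitz, the Gaussian transport and log-Sobolev inequalities give

$$\|\mathbb E_{p_y}\nabla V-\mathbb E_{\gamma_y}\nabla V\|^2\le W_2^2(p_y,\gamma_y)\le4s^2\,\mathsf{FI}(p_y\,\|\,\gamma_y).$$

By Bayes' rule,

$$\nabla\log\frac{p_y}{\gamma_y}(x)=\nabla\log\mu(x)+\tfrac12\nabla V(x)-\tfrac12\nabla^2V(x)\,\big(y-x+s\nabla V(x)\big).$$

At $(X,Y)$, the last bracket equals $\sqrt{2s}\,Z$. Therefore

$$\mathbb E\,\mathsf{FI}(p_Y\,\|\,\gamma_Y)\le\mathsf I(\mu)+\tfrac14\mathbb E_\mu\|\nabla V\|^2-\mathbb E_\mu\Delta V+\tfrac{sd}2,$$

and (2.1) finishes the proof. □

**Lemma 2.2.** We have

$$\int_0^T\mathbb E_{\hat\mu_t}\|b_t-g_t\|^2\,\mathrm dt\lesssim h^2\,(K_0+d+dT). \tag{2.8}$$

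*Proof.* Put $\ell_n:=\mathsf{KL}(\hat\mu_{nh}\,\|\,\pi)$, and split a step into its gradient and noise parts. The gradient part lowers $V$ by at least $\frac h2\|\nabla V\|^2$. It lowers the differential entropy by at most $2dh$, because its Jacobian is at least $(1-h)^d$.

The noise raises $\mathbb EV$ by at most $dh$. It raises the entropy by at least $h\,\mathsf I(\hat\mu_{(n+1)h})$, by de Bruijn's identity and the monotonicity of $\mathsf I$ along the heat flow. Thus

$$\ell_n-\ell_{n+1}\ge h\,\mathsf I(\hat\mu_{(n+1)h})+\tfrac h2\,\mathbb E_{\hat\mu_{nh}}\|\nabla V\|^2-3dh.$$

Summing and using (2.1) gives $h\sum_{n=1}^{N-1}\mathsf{FI}(\hat\mu_{nh}\,\|\,\pi)\le2K_0+8dT$. Apply Lemma 2.1 on each step with $n\ge1$. On the first step, use (2.6) and (2.7). □

## 3 The effective potential

The drift $g_t$ varies within a step. Averaging over a sliding window of exactly one period removes this variation to leading order. For $0\le t\le T-h$, define

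$$\nu_t:=\frac1h\int_t^{t+h}\hat\mu_r\,\mathrm dr,\qquad \nu_t\,\bar b_t:=\frac1h\int_t^{t+h}\hat\mu_r\,b_r\,\mathrm dr.$$

By linearity, $\partial_t\nu_t=\Delta\nu_t+\operatorname{div}(\nu_t\bar b_t)$.

**Lemma 3.1 (Averaged drift).** We have

$$\int_0^{T-h}\mathbb E_{\nu_t}\|\bar b_t-\nabla V_h\|^2\,\mathrm dt\lesssim\mathcal R:=dh^2\,\{1+K_0+(1+dh)\,T\}. \tag{3.1}$$

*Proof.* Let $r,r'$ be independent and uniform on $[t,t+h]$. Since $\mathbb E_rg_r=\nabla V_h$,

$$\nu_t\,(\bar b_t-\nabla V_h)=\mathbb E_r[\hat\mu_r\,(b_r-g_r)]+\tfrac12\,\mathbb E_{r,r'}[(\hat\mu_r-\hat\mu_{r'})\,(g_r-g_{r'})].$$

Cauchy–Schwarz gives, pointwise in space,

$$\big(\mathbb E_{r,r'}|\hat\mu_r-\hat\mu_{r'}|\big)^2\le4\nu_t\,\mathbb E_{r,r'}\big(\sqrt{\hat\mu_r}-\sqrt{\hat\mu_{r'}}\big)^2.$$

Together with Jensen's inequality and (2.7), this yields

$$\mathbb E_{\nu_t}\|\bar b_t-\nabla V_h\|^2\le2\,\mathbb E_r\mathbb E_{\hat\mu_r}\|b_r-g_r\|^2+4dh\,\mathbb E_{r,r'}\mathsf H^2(\hat\mu_r,\hat\mu_{r'}). \tag{3.2}$$

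If $\mu=u\pi$, then $\sqrt{P_su}\ge P_s\sqrt u$, and so the spectral theorem gives

$$\mathsf H^2(\mu,\mu P_s)\le2\,\langle\sqrt u,(I-P_s)\sqrt u\rangle_{L^2(\pi)}\le\tfrac s2\,\mathsf{FI}(\mu\,\|\,\pi).$$

For $r<r'$, apply this to $\hat\mu_r$, and bound $\mathsf{KL}(\hat\mu_{r'}\,\|\,\hat\mu_rP_{r'-r})$ by (2.3) and (2.4). The triangle inequality for $\mathsf H$ then gives

$$\mathbb E_{r,r'}\mathsf H^2(\hat\mu_r,\hat\mu_{r'})\lesssim\int_t^{t+h}\mathsf{FI}(\hat\mu_r\,\|\,\pi)\,\mathrm dr+dh^2.$$

By (2.5), the integral of the right-hand side over $t$ is $O(hK_0+dh^2T)$. Now integrate (3.2) and use Lemma 2.2. □

*Proof of Theorem 1.2.* Let $E:=K_0+dh+\mathcal R$. Since $dh^2\le1$, it suffices to prove $T\,\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi_h)\lesssim E$.

By (2.7), $|\log(\pi_h/\pi)|\le dh$. Convexity and (2.5) therefore give $\mathsf{KL}(\nu_0\,\|\,\pi_h)\lesssim K_0+dh$. Applying (2.3) to $\nu_t$ and $\pi_h$, we obtain

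$$\int_0^{T-h}\mathsf{FI}(\nu_t\,\|\,\pi_h)\,\mathrm dt+\sup_{t\le T-h}\mathsf{KL}(\nu_t\,\|\,\pi)\lesssim E. \tag{3.3}$$

The windows cover $[0,T]$ evenly except at its ends:

$$T\bar\mu_{N,h}=\int_0^{T-h}\nu_t\,\mathrm dt+\int_0^T\omega(r)\,\hat\mu_r\,\mathrm dr, \tag{3.4}$$

where $0\le\omega\le1$, $\int\omega=h$, and $\omega$ is supported on the first and last steps. Put $J_n:=\int_{nh}^{(n+1)h}\mathsf{FI}(\hat\mu_r\,\|\,\pi)\,\mathrm dr$. Since $\mathsf{FI}(\cdot\,\|\,\pi_h)\le2\,\mathsf{FI}(\cdot\,\|\,\pi)+2dh$, convexity reduces the claim to $J_0+J_{N-1}\lesssim E$. By (2.5),

$$J_n\le4\,(\ell_n-\ell_{n+1})+Cdh^2, \tag{3.5}$$

so it is enough to show that $\ell_n\lesssim E$ for all $n\le N$.

Consider a step on which $\ell_{n+1}>\ell_n$. Then $J_n\lesssim dh^2$. The curve $\hat\mu_t$ has velocity field $-\nabla\log(\hat\mu_t/\pi)+\nabla V-b_t$, so (2.4) gives $W_2^2(\hat\mu_r,\hat\mu_{r'})\lesssim dh^3$ for any two times in this step. By convexity, $W_2^2(\hat\mu_r,\nu_{nh})\lesssim dh^3$ as well.

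The HWI inequality [OV00] for $\nabla^2V\succeq-I_d$ reads

$$\mathsf{KL}(\mu\,\|\,\pi)\le\mathsf{KL}(\nu\,\|\,\pi)+W_2(\mu,\nu)\sqrt{\mathsf{FI}(\mu\,\|\,\pi)}+\tfrac12W_2^2(\mu,\nu).$$

Apply it with $\nu=\nu_{nh}$ and $\mu=\hat\mu_r$, where $r$ is a time in the step with $\mathsf{FI}(\hat\mu_r\,\|\,\pi)\le J_n/h\lesssim dh$. Using (2.5) once more gives $\ell_{n+1}\le\mathsf{KL}(\nu_{nh}\,\|\,\pi)+Cdh^2$.

By (3.3), every step therefore satisfies $\ell_{n+1}\le\max\{\ell_n,CE\}$. Induction from $\ell_0\le K_0$ completes the proof. □

We record one more consequence of Lemma 3.1. Let $\tilde\mu_t$ be the law of the Langevin diffusion for $V_h$ started from $\mu_0$, and let $\tilde\nu_t$ be its window average, which solves the same Fokker–Planck equation. By (2.3), (2.6), (2.7), and joint convexity, $\mathsf{KL}(\nu_0\,\|\,\tilde\nu_0)\lesssim\mathcal R$. Then (2.3) and (3.1) give $\mathsf{KL}(\nu_t\,\|\,\tilde\nu_t)\lesssim\mathcal R$ for $t\le T-h$. Pinsker's inequality and (3.4) yield

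$$\Big\|\bar\mu_{N,h}-\frac1T\int_0^T\tilde\mu_t\,\mathrm dt\Big\|_{\rm TV}\lesssim\sqrt{\mathcal R}+\frac1N. \tag{3.6}$$

## 4 The upper bound for a fixed instance

Put $K:=1+K_0$ and $u_0:=\mathrm d\mu_0/\mathrm d\pi$, and assume $h\le h_*:=c_0/d$. By Theorem 1.2, it remains to control $\phi_h$ in $L^2(\bar\mu_{N,h})$. We first sum over $h$ against fixed measures. We then dominate all the laws $\bar\mu_{N,h}$, up to small errors, by one finite measure.

### 4.1 A square function estimate

Let $\pi^y(\mathrm dx)\propto\exp(-V(x)-\|x-y\|^2)\,\mathrm dx$ and $\gamma:=\mathcal N(0,I_d/2)$. The $\pi^y$ are the conditional laws used by the proximal sampler [LST21]. Their potentials have Hessians between $I_d$ and $3I_d$.

**Lemma 4.1.** For every $y\in\mathbb R^d$,

$$\int_0^1\mathbb E_{\pi^y}\|\phi_h\|^2\,\frac{\mathrm dh}{h^2}\le4d. \tag{4.1}$$

Moreover, for every probability measure $\mu$,

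$$\mathbb E_\mu\|\phi_h\|^2\le2\int\mathbb E_{\pi^y}\|\phi_h\|^2\,(\mu*\gamma)(\mathrm dy)+dh\,\mathsf{FI}(\mu\,\|\,\pi). \tag{4.2}$$

*Proof.* Let $\mathrm e^{-s\mathcal A}$ be the Langevin semigroup of $\pi^y$. Its drift has second moment at most $3d$ under $\pi^y$. Coupling the stationary diffusion with its driving Brownian motion gives

$$\|\mathrm e^{-s\mathcal A}\nabla V-\mathrm e^{s\Delta}\nabla V\|_{L^2(\pi^y)}\le s\sqrt{3d}.$$

Thus $\phi_h$ is within $h\sqrt{3d}/2$ of $\psi(h\mathcal A)\nabla V$ in $L^2(\pi^y)$, where

$$\psi(z):=1-\frac{1-\mathrm e^{-z}}z\le\min\{1,z/2\}. \tag{4.3}$$

Since $\int_0^\infty\psi(\lambda h)^2h^{-2}\,\mathrm dh\le\lambda$, the $L^2$ Littlewood–Paley calculation [Ste70] gives

$$\int_0^\infty\|\psi(h\mathcal A)\nabla V\|_{L^2(\pi^y)}^2\,\frac{\mathrm dh}{h^2}\le\|\mathcal A^{1/2}\nabla V\|^2_{L^2(\pi^y)}=\mathbb E_{\pi^y}\|\nabla^2V\|_{\rm HS}^2\le d.$$

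This proves (4.1).

Next, if $\rho$ has Poincaré constant $C_{\sf PI}$, then $\mathsf H^2(\mu,\rho)\le2\operatorname{var}_\rho\sqrt{\mathrm d\mu/\mathrm d\rho}\le\frac12C_{\sf PI}\,\mathsf{FI}(\mu\,\|\,\rho)$. By (2.7),

$$\big|\|\phi_h\|_{L^2(\mu)}-\|\phi_h\|_{L^2(\rho)}\big|^2\le dh\,\mathsf H^2(\mu,\rho)\le\tfrac12C_{\sf PI}\,dh\,\mathsf{FI}(\mu\,\|\,\rho). \tag{4.4}$$

Apply this to $\mu^y\propto\mathrm e^{-\|\cdot-y\|^2}\mu$ and $\rho=\pi^y$, for which $C_{\sf PI}\le1$. The relative score of this pair equals that of $(\mu,\pi)$, and $\int\mu^y\,(\mu*\gamma)(\mathrm dy)=\mu$. Integrating in $y$ gives (4.2). □

### 4.2 A long-time comparison

Write $A_T:=\frac1T\int_0^TP_t\,\mathrm dt$.

**Lemma 4.2.** If $T\ge K$, then

$$\|\bar\mu_{N,h}-(A_Tu_0)\,\pi\|_{\rm TV}\lesssim\tau:=\min\{1,h\sqrt{dT}\}+\sqrt{dh}+\mu_0\{u_0>1/(dh)\}.$$

*Proof.* Here $\mathcal R\lesssim dh^2T$ and $1/N\le h$. By (3.6), it suffices to compare the time averages of the diffusions for $V_h$ and $V$. Both evolutions are linear and preserve positivity and mass. At the cost of the last term in $\tau$, we may therefore start them from $f\pi$, where $f:=u_0\mathbf 1_{\{u_0\le1/(dh)\}}$. Norms below are in $L^2(\pi)$, and $\|f\|^2\le1/(dh)$.

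Let $m:=\mathrm e^{V-V_h}$, so that $|m-1|\le dh\le1/4$. Write the evolutions for $V$ and $V_h$ as $f_t\,\pi$ and $v_t\,m\pi$, respectively. Set $U_t:=\int_0^tf_r\,\mathrm dr$ and $G_t:=\int_0^t(v_r-f_r)\,\mathrm dr$. For $\chi\in H^1(\pi)$, the two equations give

$$\mathbb E_\pi[\chi\,(f_t-f)]=-\mathbb E_\pi\langle\nabla\chi,\nabla U_t\rangle,\qquad\mathbb E_\pi[\chi\,(mv_t-f)]=-\mathbb E_\pi[m\,\langle\nabla\chi,\nabla U_t+\nabla G_t\rangle].$$

Taking $\chi=U_t$ in the first identity shows that $\|\nabla U_t\|^2\le t\,\|f\|^2$. Subtracting the identities with $\chi=G_t$ gives

$$\begin{aligned}\tfrac12\partial_t\mathbb E_\pi[mG_t^2]&=-\mathbb E_\pi\big[m\,|\nabla G_t|^2+(m-1)\,(G_tf_t+\langle\nabla G_t,\nabla U_t\rangle)\big]\\&\le dh\,\|f\|\,\|G_t\|+(dh)^2\,t\,\|f\|^2.\end{aligned}$$

Since $G_0=0$, integration yields $\sup_{t\le T}\|G_t\|\lesssim dh\,T\,\|f\|$. The difference of the two time averages has density $(mG_T+(m-1)U_T)/T$ with respect to $\pi$. Its norm is $O(dh\,\|f\|)=O(\sqrt{dh})$. □

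### 4.3 Summing over scales

*Proof of Theorem 1.1(i).* We use the dominated ergodic theorem [DS58, §§VIII.6–7]. For a Markov semigroup preserving a probability measure $\pi$ and for $u\ge0$, it states that $\mathbb E_\pi\sup_TA_Tu\lesssim1+\mathbb E_\pi[u\log_+u]$. Hence $\mathfrak m:=((\sup_TA_Tu_0)\,\pi)*\gamma$ has total mass $O(K)$. By (4.1),

$$\Gamma_*(h):=\int\mathbb E_{\pi^y}\|\phi_h\|^2\,\mathfrak m(\mathrm dy)\qquad\text{satisfies}\qquad\int_0^1\Gamma_*(h)\,\frac{\mathrm dh}{h^2}\lesssim dK. \tag{4.5}$$

Start from $\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\le2\,\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi_h)+2\,\mathbb E_{\bar\mu_{N,h}}\|\phi_h\|^2$. Apply (4.2) and absorb its last term, using $dh\le1/4$. Theorem 1.2, Lemma 4.2, and $\|\phi_h\|^2\le dh$ then give a universal $C_1\ge1$ such that, for $T\ge K$,

$$\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\le C_1\,\{K/T+\Gamma_*(h)+dh\,\tau\}. \tag{4.6}$$

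Define $\theta(h):=\min\{1,(Kh)^{1/3}\}$ and

$$a(h):=\frac{\Gamma_*(h)}h+d\,\big[\theta(h)+\sqrt{dh}+\mu_0\{u_0>1/(dh)\}\big].$$

By (4.5) and $\mathbb E_{\mu_0}\log_+u_0\le K$,

$$\int_0^{h_*}a(h)\,\frac{\mathrm dh}h\lesssim dK. \tag{4.7}$$

Suppose that $C_2\,h\,a(h)\le\varepsilon^2\le1$, where $C_2:=2C_1\sqrt{3C_1}$, and take $N=\lceil2C_1K/(\varepsilon^2h)\rceil$. Then $dh^2T\le3C_1Kh/\theta(h)$, so $\min\{1,h\sqrt{dT}\}\le\sqrt{3C_1}\,\theta(h)$. The right-hand side of (4.6) is therefore at most $\varepsilon^2$. We have shown that

$$C_2\,h\,a(h)\le\varepsilon^2\le1\quad\Longrightarrow\quad N(\varepsilon)\lesssim\frac K{\varepsilon^2h}. \tag{4.8}$$

By (4.7), we can choose $h_j\in[2^{-j-1}h_*,2^{-j}h_*]$ for $j\ge0$ with $\sum_ja(h_j)\lesssim dK$. Put $e_j^2:=C_2h_ja(h_j)$ and $e_{-1}:=1$, and note that $e_j\to0$. Given $\varepsilon\le1$, use (4.8) with the least $j\ge0$ such that $e_j\le\varepsilon$. Then $\varepsilon\le e_{j-1}$, and so

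$$\int_0^1\varepsilon^3N(\varepsilon)\,\mathrm d\varepsilon\lesssim K\sum_{j\ge0}\frac{e_{j-1}^2}{h_j}\lesssim K\Big(d+\sum_{j\ge0}a(h_j)\Big)\lesssim dK^2.\qquad\square$$

## 5 A lacunary instance

We now prove Theorem 1.1(ii). In this section $h>0$ is initially arbitrary. Implicit constants may depend on the instance, but not on $k$, $N$, or $h$.

The numbers $c_k:=4^{-k}\,n(2^{-(k+1)/2})+k^{-2}$, for $k\ge1$, are summable by the hypothesis on $n$. Choose $\kappa_k\searrow0$ with $1/k\le\kappa_k\le1$ and $\sum_kc_k/\kappa_k^2<\infty$. Then

$$a_k:=\sum_{i\ge k}2^{k-i}\,c_i/\kappa_i^2$$

is summable too, and $a_k\ge k^{-2}$.

Both $\pi$ and $\mu_0$ will be products, so the Fisher information of the output dominates that of each marginal. After constructing each coordinate, we record what it implies when, for some large $k$,

$$\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\le2^{-k}. \tag{5.1}$$

### 5.1 Two Gaussian coordinates

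The third coordinate, and any further ones, are standard Gaussian and start at the target. For all $N$ and $h$, such a coordinate has Fisher information at least $h^4/(9+3h^2)$ [FI26, Proposition 5.1]. Thus (5.1) forces

$$h\lesssim2^{-k/4}. \tag{5.2}$$

The second coordinate also has target $\mathcal N(0,1)$. Its initial law gives weight $p\,(\kappa_i-\kappa_{i+1})/x_i^2$ to $\mathcal N(x_i,1)$ for each $i\ge1$, where $x_i:=2^{(i+7)/2}$ and $p:=\min\{1,K_0\}$. The remaining weight goes to $\mathcal N(0,1)$. By convexity its divergence from the target is at most $K_0$, while

$$\mathbb E[\hat X_0^2;\ \hat X_0^2\ge2^{k+7}]\ge p\kappa_k/2.$$

Use (2.2) with $\Phi(x)=\operatorname{sgn}(x)\,(|x|-R)_+$. The integrand is $(x^2-R^2-2)\,\mathbf 1_{\{|x|>R\}}$. Average it over $R^2\in[r,2r]$, where $r\ge4$. The result is at least $-2/r$ everywhere, and at least $x^2/2$ when $x^2\ge4r$. Hence

$$\mathsf{FI}(\mu\,\|\,\mathcal N(0,1))\ge\tfrac12\,\mathbb E_\mu[x^2;\ x^2\ge4r]-2/r.$$

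For $t\le1$ and $h\le1/2$, this coordinate equals $\hat X_0$ times a factor of at least $1/4$, plus independent symmetric noise. So $|\hat X_t|\ge|\hat X_0|/4$ with conditional probability at least $1/2$. Taking $r=2^{k+1}$, we deduce from (5.1) that $\kappa_k/\max\{1,T\}\lesssim2^{-k}$. For large $k$, this means

$$T\gtrsim\kappa_k2^k. \tag{5.3}$$

### 5.2 The oscillating coordinate

Let $j(i)$ be the least $j\ge1$ with $4^j\ge2^ia_i$. Then $4^{j(i)}\le5\cdot2^ia_i$. Set $\sigma_j^2:=\sum_{i:\,j(i)=j}a_i$, so that $\sum_j\sigma_j^2<\infty$.

The series $\sum_j\sigma_j\cos(2^jx)$ need not be bounded, so it cannot serve as a Hessian. However, Banach's theorem on lacunary coefficients [Zyg59, Chapter XII, §7] states that any real square-summable sequence occurs as the cosine coefficients, at the frequencies $2^j$, of a continuous real $2\pi$-periodic function. Let $f$ be such a function for $(\sigma_j)$, with its mean subtracted.

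Let $w$ be periodic with $w''=f/(4\|f\|_\infty)$. The first coordinate has potential $x^2/4+w(x)$, whose second derivative lies in $[1/4,3/4]$. It starts at its target $\pi^{(1)}$.

Put $\Gamma(h):=\mathbb E_{\pi^{(1)}}|\phi_h|^2$. The quadratic term does not contribute to $\phi_h$, and $\pi^{(1)}$ has density bounded below on $[0,2\pi]$. Parseval's identity therefore gives

$$\Gamma(h)\gtrsim\sum_j\sigma_j^2\,4^{-j}\,\psi(4^jh)^2,$$

with $\psi$ the increasing function in (4.3). Keeping only the term $j(i)$ yields

$$\Gamma(h)\gtrsim2^{-i}\qquad\text{whenever }h\ge1/(2^ia_i). \tag{5.4}$$

Also $\sum_j4^j\sigma_j^2\ge\sum_i2^ia_i^2=\infty$. Fatou's lemma then shows that $\Gamma(h)/h^2\to\infty$ as $h\to0$.

Assume (5.1). By (5.2), Theorem 1.2 applies to this coordinate, with zero initial divergence. Combining it with the triangle inequality and (4.4) gives

$$\Gamma(h)\lesssim2^{-k}+h/T+h^2.$$

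By (5.2) and (5.3), $h/T\lesssim2^{-k}$. For large $k$, the term $h^2$ is absorbed by the left-hand side. Thus $\Gamma(h)\lesssim2^{-k}$.

By (5.4), there is a constant $i_0$ such that

$$1/h>2^{k-i_0}a_{k-i_0}\gtrsim2^kc_k/\kappa_k^2.$$

Multiplying by (5.3) gives $N\gtrsim4^kc_k/\kappa_k$. Since $\kappa_k\to0$, we have $N\ge4^kc_k\ge n(2^{-(k+1)/2})$ for large $k$. Applying this with $2^{-k-1}<\varepsilon^2\le2^{-k}$ proves $N(\varepsilon)\ge n(\varepsilon)$ and completes the proof of Theorem 1.1. □

## 6 Hölder Hessians

Under (1.8), expand $\nabla V(x+\sqrt{2s}\,Z)$ around $x$. The linear term has mean zero, so together with (2.7) we obtain $\|g_t-\nabla V\|^2\le4\mathcal B$ everywhere. By (2.3) and Lemma 2.2,

$$\int_0^T\mathsf{FI}(\hat\mu_t\,\|\,\pi)\,\mathrm dt\lesssim K_0+h^2(K_0+d+dT)+\mathcal BT.$$

For $T\ge1$, convexity gives the upper bound in (1.9).

Gaussian targets satisfy (1.8) for every $M$, and they supply the first two terms of the lower bound. The shifted Gaussian of [FI26, §3] gives $K_0\min\{1,1/T\}$.

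For the second term, take $\mu_0=\pi=\mathcal N(0,I_d)$. The variance of a coordinate obeys $r_{nh+s}-1=(1-s)^2(r_{nh}-1)+s^2$. Hence $r_{nh}-1\ge\frac h2(1-\mathrm e^{-2nh})$, and the time average satisfies $\bar r-1\gtrsim h$ when $T\ge1$. Linear fields in (2.2) give the lower bound $d\,(\bar r-1)^2/\bar r\gtrsim dh^2$.

For the last term, we spread the Brownian-scale oscillation over exponentially many directions. Its Laplacian still has scale $\sqrt h$, but along any one line it varies on the scale $\sqrt{dh}$.

### 6.1 A random eigenfunction

The construction follows the Salem–Zygmund argument for random trigonometric polynomials; see [Kah85].

**Lemma 6.1.** There is a universal $C_3$ with the following property. For each $\eta>0$ and all $d\ge d_0(\eta)$, there is a trigonometric polynomial $F$ on $\mathbb R^d$, periodic in each coordinate, such that $\Delta F=-F$ and, at every point,

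$$\|\nabla^kF\|_{\rm op}\le C_3\sqrt{\log d}\;d^{(1-k)/2}\quad(0\le k\le3),\qquad\big|\|\nabla^2F\|_{\rm HS}^2-F^2/d-1\big|\le\eta.$$

*Proof.* With independent standard Gaussians $\xi_w,\xi_w'$, let

$$F(x):=2^{-d/2}\sum_{w\in\{\pm d^{-1/2}\}^d}\big(\xi_w\cos\langle w,x\rangle+\xi'_w\sin\langle w,x\rangle\big).$$

Then $\partial_{ii}F=-F/d$ and $\partial_iF(x)=d^{-1/2}F(x+\frac\pi2\sqrt d\,e_i)$. Cover the period cell by a grid with $d^3$ points per coordinate. By the second identity, moving to the nearest grid point changes $\nabla^kF$ by at most $\pi d^{-2}\sup\|\nabla^kF\|$, in any norm.

For fixed $x$ and unit vectors $v_1,\dots,v_k$, the variable $\nabla^kF(x)[v_1,\dots,v_k]$ is a centered Gaussian. Its variance is $\mathbb E_w\prod_i\langle w,v_i\rangle^2\le15\,d^{-k}$, by the Hölder and Khintchine inequalities. Take a union bound over the $d^{3d}$ grid points and over $1/8$-nets of the sphere. This proves the derivative bounds with probability tending to one.

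For fixed $x$, the entries $\partial_{ij}F(x)$ with $i<j$ are independent $\mathcal N(0,d^{-2})$ variables. Thus

$$\|\nabla^2F\|_{\rm HS}^2-F^2/d=\sum_{i\ne j}(\partial_{ij}F)^2$$

is within $\eta/2$ of $1$, except with probability at most $\exp(-c_\eta d^2)$. A union bound covers the grid. Off the grid, $\nabla^2F$ changes by $O(d^{-3/2}\sqrt{\log d})$ in Hilbert–Schmidt norm, which is negligible. □

### 6.2 The Stein calculation

Fix a small universal $\eta$, take $c_0\le\eta$, and suppose first that $d\ge\max\{d_0(\eta),1/\eta\}$. Set

$$\beta':=\tfrac12\min\{1,M(dh)^{\alpha/2}\},\qquad\delta:=\frac{\beta'h}{C_3}\sqrt{\frac d{\log d}},\qquad W(x):=\delta\,F(x/\sqrt h).$$

Then $\|\nabla^2W\|_{\rm op}\le\beta'$ and $\|\nabla^3W\|_{\rm op}\le\beta'/\sqrt{dh}$. So $\nabla^2W$ has Hölder constant at most $2\beta'(dh)^{-\alpha/2}\le M$. For $0<\rho\le1/2$, the potential $V=W+\rho\|x\|^2/2$ satisfies (1.1) and (1.8). Take $\mu_0=\pi$.

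As in [FI26, Lemma 4.2], let $\rho\searrow0$ with $N$ fixed. Since $W$ and $\nabla W$ are bounded, $\sup_{t\le T}\rho\,\mathbb E\|\hat X_t\|\to0$. By Poisson summation, the initial law modulo the periods converges to the law proportional to $\mathrm e^{-W}$. After rescaling, expectations of continuous periodic functions therefore converge to those for the chain on the torus

$$Y_{n+s}=Y_n-s\delta\nabla F(Y_n)+\sqrt2\,(B_{n+s}-B_n),\qquad0\le s\le1,\qquad\operatorname{law}(Y_0)\propto\mathrm e^{-\delta F}.$$

For smooth periodic $G$ and $t=n+s$,

$$\partial_t\,\mathbb EG(Y_t)=\mathbb E\Delta G(Y_t)-\delta\,\mathbb E\langle\nabla G(Y_t),\nabla F(Y_n)\rangle. \tag{6.1}$$

This derivative vanishes at $t=0$, because $Y_0$ is stationary for the diffusion.

Put $p(t):=\mathbb EF(Y_t)^2/d$, $q(t):=\mathbb E\|\nabla F(Y_t)\|^2$, and $q^*:=\sup_{t\le N}q(t)$. Our choice of $\delta$ ensures $\delta|F|/d\le h$ and $\delta\|\nabla^2F\|_{\rm op}\le h$. Thus (6.1) and Lemma 6.1 give

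$$p'=-2p+2q/d+O(hq^*),\qquad q'=-2q+2\,(1+p)+O(\eta+hq^*).$$

Since $p'(0)=q'(0)=0$, it follows that $p=O(\eta q^*)$ and $|q-1|\lesssim\eta\,(1+q^*)$. Hence $q=1+O(\eta)$, uniformly in time.

Now put $m(t):=-\mathbb EF(Y_t)/\delta$. Since $\mathbb E[\nabla F(Y_{n+s})\mid Y_n]=\mathrm e^{-s}\,\nabla F(Y_n-s\delta\nabla F(Y_n))$, equation (6.1) gives

$$m'(n+s)=-m(n+s)+\mathrm e^{-s}\,(1+O(\eta)),\qquad m(0)=q(0).$$

This is the scalar recursion behind [FI26, Lemma 4.1]. Induction over $n$, using $2/\mathrm e<1$, gives $m(n+s)\le(1+O(\eta))\,\mathrm e^{-s}(1+s)$. The time averages therefore satisfy

$$\bar q-\bar m\ge3/\mathrm e-1-O(\eta)\ge1/20.$$

Use (2.2) with multiples of $\Phi=\nabla W$. As $\rho\searrow0$,

$$\mathbb E_{\bar\mu_{N,h}}[\langle\nabla V,\Phi\rangle-\operatorname{div}\Phi]\to\frac{\delta^2}h\,(\bar q-\bar m),\qquad\mathbb E_{\bar\mu_{N,h}}\|\Phi\|^2\to\frac{\delta^2}h\,\bar q.$$

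For small $\rho$, it follows that

$$\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\gtrsim\frac{\delta^2}h\asymp\frac{\mathcal B}{\log d}.$$

The remaining dimensions are bounded by a universal constant. For these, use the cosine instance of [FI26, §4.2] with smoothness parameter $\beta'':=\frac12\min\{1,Mh^{\alpha/2}\}$. Its Hessian is diagonal, with $i$-th entry a constant plus a multiple of $\cos(x_i/\sqrt h)$ of size at most $\beta''$, so (1.8) holds. Its Fisher information is at least of order $(\beta'')^2dh\gtrsim\mathcal B$. This completes the proof of Theorem 1.3. □

## 7 Consequences

*Proof of Corollary 1.1.* Since $N$ is non-increasing, $\varepsilon^4N(\varepsilon)\le4\int_0^\varepsilon r^3N(r)\,\mathrm dr$, which tends to zero by (1.5). A positive lower limit would make the integral in (1.5) diverge. For the last claim, apply Theorem 1.1(ii) to the function equal to $\varepsilon^{-4}/\log^p(1/\varepsilon)$ near zero and to zero elsewhere. □

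*Proof of Corollary 1.2.* The triangle inequality in $L^2(\bar\mu_{N,h})$ gives

$$\Big|\sqrt{\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)}-\|\phi_h\|_{L^2(\bar\mu_{N,h})}\Big|\le\sqrt{\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi_h)}.$$

By (1.7), the upper limit of the right-hand side is $O(dh)$. Next apply (4.4) with $\rho=\pi$, noting that $\limsup_N\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\lesssim dh$ by (2.5). Finally, $C_{\sf PI}\ge1$ by the Cramér–Rao inequality. □

*Proof of Corollary 1.3.* For the upper bound, take $h\asymp\varepsilon/(\sqrt d+Md)$ and $T\asymp K_0/\varepsilon^2$ in (1.9).

For the lower bound, the Gaussian bounds $dh^4/(9+3h^2)$ and $K_0\min\{1,1/T\}$ from [FI26] force $h\le c_0$ and $T\gtrsim K_0/\varepsilon^2$. In particular $T\ge1$. Then (1.9) gives $dh^2\lesssim\varepsilon^2$ and $\min\{dh,M^2d^2h^2\}\lesssim\varepsilon^2\log(2d)$. Since $\varepsilon\le1/M$, we obtain $h\lesssim\varepsilon\log(2d)/(\sqrt d+Md)$. The claim follows from $N=T/h$. □
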